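# The reach of partial hyperplane activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial hyperplane activation (PHA) is the procedure that made generalized intersection cuts computable in practice. It may activate any number of hyperplanes, and we ask how many of them a single cut can use. The answer is one for each connected component of the set of intersection points and rays that would violate the cut. It follows that every PHA collection in dimension $n$ can be reduced to $n(n-1)$ points and rays. For a split disjunction, we describe the obtainable cuts exactly. Two tilted activations produce each of them, and each is implied by standard intersection cuts within two pivots of the optimal basis. If all valid hyperplanes may be activated, PHA attains the bound of full activation for splits, but it can fall arbitrarily far short for every other maximal lattice-free set. Finally, separating PHA cuts takes polynomial time for a split and is NP-hard for a box.

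## 1 Introduction

A long-standing goal in integer optimization is to obtain deep cutting planes without deriving cuts from earlier cuts. The *generalized intersection cuts* (GICs) of Balas and Margot [6] pursue this goal by using constraints that play no part in the optimal basis. Their construction can take exponential space, so Kazachkov, Nadarajah, Balas, and Margot [11] replaced it by *partial hyperplane activation* (PHA). They proved PHA valid, observed that it may be weaker than the original construction, and compared several rules for choosing hyperplanes by experiment. In this paper, we ask which cuts PHA can produce when all of its choices are made as well as possible.

We work in the nonbasic space of an optimal vertex. The linear relaxation is then
$$\min\{c^\top x : x\in P\},\qquad P:=\{x\in\mathbb R^n : x\ge 0,\ a_h^\top x\le b_h \text{ for } h\in[m]\},$$
with rational data, $n\ge2$, $m\ge 1$, $c\ge0$, and $b_h\ge 0$. We call the $m$ inequalities *rows*. The optimal vertex is the origin, and its cone is $\bar C:=\mathbb R^n_+$. Let $S$ be a closed convex set whose interior contains the origin and no integer-feasible point.

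The *standard intersection cut* (SIC) [2] comes from intersecting the edges of $\bar C$ with $\operatorname{bd}S$. Full activation intersects the edges of $P$ instead, and so reaches the bound
$$z_S:=\inf\{c^\top x: x\in P\setminus\operatorname{int}S\}.$$
PHA activates one hyperplane after another, each on the original cone $\bar C$, and accumulates the results in one collection of points and rays. Throughout, PHA means the distance 1 procedure, which is the one defined and implemented in [11].

Because the collection mixes points from many hyperplanes, one might expect its cuts to combine the strength of these hyperplanes. Our main result shows that this happens only in a very restricted way. The possible intersection points and rays that violate a cut fall into connected components, which we call *pockets*. For a PHA cut, each pocket is removed entirely by a single hyperplane, namely the last one to cut any of its rays (Theorem 1). The proof uses at most $n(n-1)$ elements of the collection. All others can be deleted, whereas the size bounds in [11] grow with the number of activations.

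For a split there are at most two pockets, and we obtain an exact description of the PHA cuts when tilting is allowed (Theorem 4). It yields a polynomial separation algorithm and an optimal hyperplane selection rule. It also shows that no number of activated rows takes PHA beyond the SICs that are two pivots away.

The procedure in [11] accepts any valid hyperplane, not only rows. We prove that this freedom recovers $z_S$ for splits and for no other maximal lattice-free set (Theorem 8). We also show that separating PHA cuts from a box is NP-hard (Theorem 9), although separating all cuts valid for $P\setminus\operatorname{int}S$ is a linear program.

Earlier comparisons concern unrestricted families of cuts. For splits, Balas and Perregaard [7] and Andersen, Cornuéjols, and Li [1] showed that SICs from all bases, including infeasible ones, give every disjunctive cut. Balas and Kis [5] related GICs and SICs to lift-and-project cuts from general disjunctions, and Balas and Serra [8] tested how often the last two families differ. The $\mathcal V$-polyhedral cuts of Balas and Kazachkov [4] attain the disjunctive bound with a small collection, which is obtained by solving a linear program for each term and involves no activation. To our knowledge, none of this work identifies the cuts obtainable by PHA. Our connectivity argument is in the spirit of the skeleton arguments used to prove validity in [6, 11].

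Section 2 restates PHA in a form that treats points and rays alike. Section 3 proves the main theorem. Section 4 treats splits, and Section 5 treats general sets. The appendix gives a polynomial algorithm that decides whether some order of untilted activations produces a given cut.

## 2 Partial activation in the nonbasic space

### 2.1 Points and rays as directions

Let $\psi(r):=\inf\{s>0: r/s\in S\}$ be the gauge of $S$. It is finite, nonnegative, convex, and positively homogeneous, and $\operatorname{int}S=\{x:\psi(x)<1\}$. Let $\Delta:=\operatorname{conv}\{e_1,\dots,e_n\}$. For subsets of $\Delta$, "open" means open relative to $\Delta$.

A direction $r\in\Delta$ represents the intersection point $r/\psi(r)$ if $\psi(r)>0$, and the ray $r$ if $\psi(r)=0$. A point-ray collection is thus a finite list $V$ of directions. As in the implementation of [11], cuts remove the origin and are written $\alpha^\top x\ge1$. A point $p$ imposes $\alpha^\top p\ge1$ and a ray $r$ imposes $\alpha^\top r\ge0$, so the cuts from $V$ are the solutions of
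$$\alpha^\top r\ge\psi(r)\quad\text{for all } r\in V. \tag{1}$$

A hyperplane $H=(a,b)$ is *valid* if $H^+:=\{x:a^\top x\le b\}$ contains $P$, which forces $b\ge0$. We allow $a=0$. The points and rays that violate $H^+$ are represented by
$$U(H):=\{r\in\Delta: a^\top r>b\,\psi(r)\}.$$
This set is open. It is also convex, because $b\psi$ is convex. If $e_i\in U(H)$ and $e_j\notin U(H)$, let $p_{ij}(H)$ be the first point outside $U(H)$ on the segment from $e_i$ to $e_j$.

### 2.2 Activation and tilting

Each element of a collection carries the index of a ray, called its *origin*. The initial collection is $e_1,\dots,e_n$, where $e_i$ has origin $i$.

> **Algorithm 1** (one activation [11])
>
> **Input:** a collection $V$, a valid hyperplane $H$, and a set $J\subseteq[n]$ of rays that may be cut.
>
> For each $i\in J$ with $e_i\in U(H)$, *cut* ray $i$ as follows.
> 1. Delete the elements of origin $i$ that lie in $U(H)$.
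> 2. For each $j$ with $e_j\notin U(H)$, insert $p_{ij}(H)$ with origin $i$.

To see that this is Algorithm 1 of [11], suppose first that $b>0$. Then $H$ meets ray $i$ before $\operatorname{bd}S$ exactly when $e_i\in U(H)$. The new edge in the face spanned by $e_i$ and $e_j$ consists of the points $br/a^\top r$ with $r\in[e_i,e_j]$ and $a^\top r>0$. Such a point lies in $\operatorname{int}S$ exactly when $r\in U(H)$. If $e_j\in U(H)$, the edge ends in $\operatorname{int} S$ and is skipped. Otherwise, it yields the point or ray $p_{ij}(H)$. When $b=0$, the new edge is the ray through $p_{ij}(H)$.

The original algorithm also protects from deletion any element that coincides with a ray outside $J$. This does not affect our results. Our limits on PHA hold no matter how few elements are deleted, and our constructions use $J=[n]$.

**Definition 1.** A *run* is a finite sequence of activations $(H_1,J_1),\dots,(H_k,J_k)$, applied to the initial collection, that obeys the following rule:
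$$\text{if ray $i$ was cut before step $t$ and } e_i\in U(H_t), \text{ then } i\in J_t. \tag{2}$$

Rule (2) is the validity condition of [11, Section 4]. Both cut generators in that paper, with and without targeted tilting, take their cuts from runs.

**Definition 2.** A *tilting* of $H=(a,b)$ is a hyperplane $\tilde H=(\tilde a,b)$ with $\tilde a\le a$. For a nonempty family $\mathcal H$ of valid hyperplanes, $\mathcal A(\mathcal H)$ is the set of $\alpha$ that satisfy (1) after some run whose hyperplanes are tiltings of members of $\mathcal H$.

Every hyperplane is a tilting of itself, and $U(\tilde H)\subseteq U(H)$. The targeted tilting of [11] lowers some coefficients $a_j$ to $b\psi(e_j)$. We write $\mathcal H_{\rm row}$ for the family of rows and $\mathcal H_{\rm all}$ for the family of all valid hyperplanes. Adding the cuts of all runs at once gives the bound
$$z_{\rm PHA}(\mathcal H):=\inf\{c^\top x: x\in P,\ \alpha^\top x\ge1\text{ for all }\alpha\in\mathcal A(\mathcal H)\}.$$

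## 3 One hyperplane per pocket

In this section, $S$ is arbitrary. The directions that violate a cut $\alpha$ form the open set
$$W(\alpha):=\{r\in\Delta:\alpha^\top r<\psi(r)\}.$$

**Definition 3.** A *pocket* of $\alpha$ is a connected component $K$ of $W(\alpha)$. The *rays of $K$* are the indices $i$ with $e_i\in K$. A hyperplane $H$ *clears* $K$ if $K\subseteq U(H)$.

A small example shows the difference between full and partial activation. Let $S=[-1,1]^2$, and let the rows be $x_1\le3/4$ and $x_2\le3/4$. Since $P\subseteq\operatorname{int}S$, full activation leaves no points or rays, and it accepts $\alpha=(s,s)$ for every $s$. Here $W(\alpha)=\{r\in\Delta:\max(r_1,r_2)>s\}$. For $1/2\le s<1$ there are two pockets, and each is cleared by one row. For $s<1/2$ they merge into all of $\Delta$. The two sets $U(H)$ still cover this pocket, but neither contains it. The theorem below implies that PHA cannot reach any $s<1/2$.

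**Definition 4.** The *core* of a run contains $e_i$ for each ray $i$ that is never cut. For every other ray $i$, it contains the elements of origin $i$ inserted at the last step that cuts $i$.

An element can be deleted only when its origin is cut, so the core is part of the final collection. It has at most $n(n-1)$ elements.

**Theorem 1.** *Suppose $\alpha^\top r\ge\psi(r)$ for every $r$ in the core of a run, and let $K$ be a pocket of $\alpha$. Then some step of the run cuts a ray of $K$, and the hyperplane of the last such step clears $K$.*

The proof rests on the next lemma, which shows that clearing a pocket can be checked on the edges of $\Delta$.

**Lemma 2.** *Let $K$ be a pocket of $\alpha$, let $H$ be a valid hyperplane, and write $U:=U(H)$. Suppose that $K\cap U$ contains a vertex of $\Delta$ and that*
$$p_{ij}(H)\notin W(\alpha)\quad\text{whenever } e_i\in K\cap U\text{ and } e_j\notin U. \tag{3}$$
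*Then $H$ clears $K$.*

*Proof.* Write $\psi(r)=\max_{\pi\in\Pi}\pi^\top r$, taking for example the polar of $S$ as $\Pi$. For $\pi\in\Pi$, call $D_\pi:=\{r\in\Delta:(\pi-\alpha)^\top r>0\}$ a *cap*. Caps are convex and open, and their union is $W(\alpha)$. Hence $K$ is the union of the caps that meet it. We use two facts.

(a) If a cap contains a point $r$ on an edge of $\Delta$, then it contains the segment from $r$ to one endpoint of that edge. This holds because a linear function is monotone on the edge.

(b) Every $r\in D_\pi$ is a convex combination of points of $D_\pi$ on edges of $\Delta$. Indeed, the polytope $\{r'\in\Delta:(\pi-\alpha)^\top r'=(\pi-\alpha)^\top r\}$ lies in $D_\pi$, and its vertices have at most two nonzero coordinates.

First, we show that a cap $D\subseteq K$ containing a vertex $e_i\in U$ lies in $U$. Every other vertex $e_j\in D$ belongs to $U$, since otherwise $p_{ij}(H)\in[e_i,e_j]\subseteq D$, contrary to (3). Next, let $r\in D$ lie on an edge $[e_k,e_l]$. By (a), we may assume $[e_k,r]\subseteq D$, so that $e_k\in K\cap U$. If $r\notin U$, then $e_l\notin U$ by convexity, and $p_{kl}(H)\in[e_k,r]\subseteq D$, again contrary to (3). Thus $U$ contains all points of $D$ on edges of $\Delta$. By (b) and convexity, $D\subseteq U$.

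Second, we show that if a cap $D'$ meets a cap $D\subseteq K\cap U$, then $D'\subseteq U$. Use (b) to write a point of $D\cap D'$ as a convex combination of points of $D$ on edges. As $\Delta\setminus D'$ is convex, one of these points, say $r$, belongs to $D'$. By (a), an edge containing $r$ has endpoints $e_i$ and $e_j$, possibly the same one, with $[e_i,r]\subseteq D$ and $[e_j,r]\subseteq D'$. Then $e_i\in K\cap U$ and $[e_i,e_j]\subseteq W(\alpha)$, so (3) forces $e_j\in U$. The first claim now gives $D'\subseteq U$.

Finally, divide the caps in $K$ into those contained in $U$ and the rest. The union of the former is nonempty by the first claim and the hypothesis. By the second claim, it is disjoint from the union of the latter. Both unions are open and $K$ is connected, so $K\subseteq U$. ∎

*Proof of Theorem 1.* The pocket $K$ contains a nonempty cap, and therefore a vertex of $\Delta$. Every ray of $K$ is cut at some step, since otherwise the core would contain a vertex in $W(\alpha)$. Let $t$ be the last step that cuts a ray of $K$. Then $K\cap U(H_t)$ contains a vertex.

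Take any $e_i\in K\cap U(H_t)$. Ray $i$ is cut at step $t$ or earlier, so by (2) it is cut at step $t$. It is not cut afterwards. Hence $p_{ij}(H_t)$ belongs to the core for every $e_j\notin U(H_t)$, and so lies outside $W(\alpha)$. Lemma 2 applies. ∎

**Corollary 3.** *Suppose $\alpha$ satisfies the constraints of the core of a run. Then $\alpha^\top x\ge1$ is valid for $Q\setminus\operatorname{int}S$, where $Q$ is the intersection of $\bar C$ with at most $n$ of the activated halfspaces. If $\psi$ is the maximum of $q$ linear functions, at most $q$ halfspaces are needed.*

*Proof.* Define $Q$ by one clearing hyperplane for each pocket. Each pocket contains a vertex and a nonempty cap, which gives the two bounds. Suppose $x\in Q\setminus\operatorname{int}S$ and $\alpha^\top x<1$. Since $\psi(x)\ge1$, the direction of $x$ lies in a pocket. The hyperplane $(a,b)$ chosen for that pocket then satisfies $a^\top x>b\psi(x)\ge b$, which contradicts $x\in Q$. ∎

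In particular, the core is a proper collection in the sense of [11] for cuts that remove the origin. Step 1 of Algorithm 1 may therefore delete *all* elements of origin $i$, whether or not they violate $H^+$. No cut is lost, no invalid cut appears, and the collection never exceeds $n(n-1)$ elements.

## 4 Split disjunctions

We now let $S=\{x:(\pi^0)^\top x\le1,\ (\pi^1)^\top x\le1\}$, where $\pi^1$ is a negative multiple of $\pi^0$. All experiments in [11] use sets of this kind. Here $\psi(r)=\max\{(\pi^0)^\top r,(\pi^1)^\top r\}$, so $W(\alpha)=D^0\cup D^1$, where
$$D^t:=\{r\in\Delta:(\pi^t-\alpha)^\top r>0\}.$$

### 4.1 Description of the cuts

**Theorem 4.** *Let $S$ be a split. Then $\alpha\in\mathcal A(\mathcal H)$ if and only if there are $H^t=(a^t,b^t)\in\mathcal H$ and $\lambda^t\ge0$, for $t\in\{0,1\}$, such that*
$$\alpha\ge\pi^t-\lambda^t(a^t-b^t\pi^t) \tag{4}$$
*for both $t$, and either $H^0=H^1$ or*
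$$\alpha\ge\theta\pi^0+(1-\theta)\pi^1\quad\text{for some }\theta\in[0,1]. \tag{5}$$
*Every such $\alpha$ is obtained from a run with at most two activations.*

Inequality (4) is the usual lift-and-project condition [3], restricted to one row for each side of the split.

*Proof.* By Farkas' lemma, (4) holds for some $\lambda^t\ge0$ if and only if
$$(a^t-b^t\pi^t)^\top r>0\quad\text{for all } r\in D^t. \tag{6}$$
The caps $D^0$ and $D^1$ are disjoint if and only if $\max_{r\in\Delta}\min_t(\pi^t-\alpha)^\top r\le0$. By the minimax theorem, this is equivalent to (5).

Suppose $\alpha\in\mathcal A(\mathcal H)$. A nonempty cap lies in a single pocket, so Theorem 1 gives $H^t\in\mathcal H$ with $D^t\subseteq U(H^t)$. For an empty cap, any $H^t$ will do. Since $\psi(r)\ge(\pi^t)^\top r$ and $b^t\ge0$, condition (6) follows. If the caps meet, they lie in the same pocket and we can take $H^0=H^1$. Otherwise, (5) holds.

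Conversely, assume (4), and suppose first that $H^0=H^1=H$. Given $r\in W(\alpha)$, choose $t$ with $\psi(r)=(\pi^t)^\top r$. Then $r\in D^t$, and (6) gives $r\in U(H)$. Activating $H$ with $J=[n]$ therefore deletes all violated initial elements. The inserted elements lie outside $U(H)$, and so satisfy (1).

Now suppose that (5) holds, so that the caps are disjoint. If $D^t\neq\emptyset$, then $\lambda^t>0$, and we set
$$\tilde a^t:=b^t\pi^t+(\pi^t-\alpha)/\lambda^t.$$
By (4), $\tilde H^t:=(\tilde a^t,b^t)$ is a tilting of $H^t$. Moreover,
$$U(\tilde H^t)=\bigl\{r\in\Delta:(\pi^t-\alpha)^\top r>\lambda^tb^t\bigl(\psi(r)-(\pi^t)^\top r\bigr)\bigr\}\subseteq D^t.$$
For $r\in D^t$, disjointness gives $(\pi^{1-t})^\top r\le\alpha^\top r<(\pi^t)^\top r$, so $\psi(r)=(\pi^t)^\top r$. Hence $U(\tilde H^t)=D^t$.

Activate these hyperplanes, of which there are at most two, with $J=[n]$. All violated initial elements are deleted. An element inserted by $\tilde H^t$ lies in $\operatorname{cl}(D^t)\setminus D^t$. It also lies outside $D^{1-t}$, which is open and disjoint from $D^t$. Thus (1) holds. ∎

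We next compare these cuts with SICs, using the following theorem of [1]. Let $Q$ be a rational polyhedron whose constraint matrix has rank $n$, and let $S$ be a split. A point of $Q$ belongs to the closed convex hull of $Q\setminus\operatorname{int}S$ if and only if it satisfies the SIC of every basis of $Q$, feasible or not, whose basic solution lies in $\operatorname{int}S$.

**Corollary 5.** *Let $S$ be a split.*

1. *Every cut in $\mathcal A(\mathcal H_{\rm row})$ is implied on $P$ by the SICs from $S$ of the bases, feasible or not, that are at most two pivots from the optimal basis.*
2. *Given a rational $w\in P$, a cut in $\mathcal A(\mathcal H_{\rm row})$ minimizing $\alpha^\top w$, and a run that produces it, can be found in polynomial time.*

*Proof.* By Corollary 3, the cut is valid for $Q\setminus\operatorname{int}S$, where $Q$ is defined by $x\ge0$ and at most two rows. Each basis of $Q$ exchanges at most two of the inequalities $x\ge 0$ for rows, so the theorem of [1] gives part 1. For part 2, Theorem 4 describes $\mathcal A(\mathcal H_{\rm row})$ by $m^2$ linear systems, one for each ordered pair of rows, in the variables $\alpha,\lambda^0,\lambda^1,\theta$. Its proof constructs the run. ∎

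### 4.2 Choosing the hyperplanes

The least cost $\underline z$ of a point in a collection is the lower bound studied in [11, Section 5.2]. Since $c\ge0$, a number $z>0$ satisfies $z\le\underline z$ exactly when $\alpha=c/z$ satisfies (1). We can now maximize $\underline z$ over all runs. Define
$$X^t(H):=\{x\in\bar C\cap H^+:(\pi^t)^\top x\ge1\},\qquad z^t(H):=\inf\{c^\top x:x\in X^t(H)\}.$$
Multiplying (4) by $x$ shows that it implies
$$\alpha^\top x\ge(\pi^t)^\top x+\lambda^t\bigl(b^t(\pi^t)^\top x-(a^t)^\top x\bigr)\ge1\quad\text{for all }x\in X^t(H^t). \tag{7}$$

**Corollary 6.** *Let $S$ be a split and $z>0$. Then $c/z\in\mathcal A(\mathcal H)$ if and only if, for each $t\in\{0,1\}$, some $H^t\in\mathcal H$ has $z^t(H^t)\ge z$.*

*Proof.* Let $\alpha:=c/z$. Necessity follows from (7). For sufficiency, (5) holds because $\alpha\ge0$ and $0$ is a convex combination of $\pi^0$ and $\pi^1$. If $r\in D^t$, then $(\pi^t)^\top r>\alpha^\top r\ge0$, and the point $r/(\pi^t)^\top r$ costs less than $z$. It lies outside $X^t(H^t)$, so it violates the halfspace of $H^t$. This is (6), and Theorem 4 applies. ∎

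An optimal selection rule for $\underline z$ is therefore to take, for each side $t$, a row maximizing $z^t(H)$, and to tilt it as in the proof of Theorem 4. Each score is the value of a linear program with two constraints besides nonnegativity. Even this choice can be far from full activation, and adding the cuts of all other runs does not repair the loss.

**Proposition 7.** *For every integer $M\ge2$, there is an instance with three nonbasic variables, two rows, and one integer variable whose split gives $z_S=M$ and $z_{\rm PHA}(\mathcal H_{\rm row})\le2$.*

*Proof.* Let the integer variable be $(1-x_1+x_2)/2$, so that $\pi^0=(1,-1,0)=-\pi^1$. Let $c:=(1,M,1)$ and $\delta:=1/(M+1)$, and take the rows
$$H_1:\ x_1-x_2+x_3\le1,\qquad H_2:\ x_1-x_2-x_3\le1-2\delta.$$
Together they imply $x_1-x_2<1$. Every point of $P\setminus\operatorname{int}S$ thus has $x_2\ge1$, and $(0,1,0)$ shows that $z_S=M$.

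The point $w:=(1-\delta,\delta,2\delta)$ belongs to $P$ and has cost $2$. It can be written as
$$w=(1-\delta)(1,0,0)+\delta(0,1,2)=(1-\delta)(1,0,2\delta)+\delta(0,1,2\delta).$$
We have $(1,0,0)\in X^0(H_1)$ and $(1,0,2\delta)\in X^0(H_2)$, and the other two points belong to $X^1(H_1)\cap X^1(H_2)$. By (7), $w$ satisfies every cut of Theorem 4, whichever pair of rows it uses. ∎

## 5 General cut-generating sets

### 5.1 Strength with arbitrary valid hyperplanes

In Proposition 7, the loss disappears if the sum of the two rows may be activated. We now determine the cut-generating sets for which such aggregation always recovers $z_S$.

Write the integer variables as $f+Rx\in\mathbb R^p$. Let $L\subseteq\mathbb R^p$ be a maximal lattice-free convex set with the rational point $f$ in its interior, and let $S:=\{x:f+Rx\in L\}$. By a theorem of Lovász [12], $L$ is the sum of a polytope and a linear subspace. It is a split when this subspace has codimension one. Otherwise, the codimension is at least two.

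**Theorem 8.** *Fix $L$ and $f$.*

1. *If $L$ is a split, then $z_{\rm PHA}(\mathcal H_{\rm all})=z_S$ for every instance.*
2. *Otherwise, there is a constant $\kappa$ such that, for every integer $M\ge1$, some instance with three nonbasic variables and six rows has $z_S\ge M$ and $z_{\rm PHA}(\mathcal H_{\rm all})\le\kappa$.*

The instance in part 2 has three rays summing to zero, like the classical example of Cook, Kannan, and Schrijver [9].

*Proof.* For part 1, Corollary 3 gives $z_{\rm PHA}(\mathcal H_{\rm all})\le z_S$. For each $t$, consider $\min\{c^\top x:x\in P,\ (\pi^t)^\top x\ge1\}$. Let $u\ge0$ be the multipliers of the rows in an optimal dual solution, or in a Farkas certificate if the program is infeasible. The same certificate applies to the aggregated hyperplane $H^t:=(\sum_hu_ha_h,\sum_hu_hb_h)$, so $z^t(H^t)\ge z_S$. By Corollary 6, $c/z\in\mathcal A(\mathcal H_{\rm all})$ for every finite $z$ with $0<z\le z_S$.

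For part 2, choose unit vectors $\rho^1,\rho^2\in\mathbb Z^p$ that are linearly independent modulo the lineality space of $L$. Let $R$ have columns $\rho^1$, $\rho^2$, and $-\rho^1-\rho^2$, and write $\mathbf 1:=(1,1,1)$. Then $\psi$ is invariant under adding multiples of $\mathbf 1$, and it vanishes only on those multiples.

The minimum $\delta$ of $\psi$ over the three edges of $\Delta$ is therefore positive. By continuity, there is a rational $\varepsilon>0$ such that $\psi(x)<1$ whenever $x_i-x_j\le2\varepsilon$ for all $i,j$. Neither $\delta$ nor $\varepsilon$ depends on $M$. Let $c:=\mathbf 1$ and
$$P:=\{x\in\mathbb R^3_+: x_i-x_j\le\varepsilon(1+\mathbf 1^\top x/M)\text{ for all } i\ne j\}.$$
Points of $P$ with cost at most $M$ lie in $\operatorname{int}S$, so $z_S\ge M$.

Let $o:=\mathbf 1/3$ be the center of $\Delta$. The ray through $o$ lies in $P$, so $o\notin U(H)$ for every valid $H$. Suppose that some $\alpha\in\mathcal A(\mathcal H_{\rm all})$ has $\alpha^\top o<\delta$. Let $\Gamma$ be the set of points $r$ on the edges of $\Delta$ with $\alpha^\top r\le\alpha^\top o$. Then $\Gamma\subseteq W(\alpha)$.

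The set $\Gamma$ is either the whole boundary of the triangle or the part of it on one side of a line through $o$. In both cases it is connected and $o\in\operatorname{conv}\Gamma$. By Theorem 1, $\Gamma\subseteq U(H)$ for a single valid $H$. Convexity of $U(H)$ then gives $o\in U(H)$, a contradiction.

Hence the point $o/\delta\in P$ satisfies every cut in $\mathcal A(\mathcal H_{\rm all})$, and we can take $\kappa:=1/\delta$. ∎

### 5.2 Complexity of separation

When $S$ is a polyhedron given by inequalities, the cuts valid for $P\setminus\operatorname{int}S$ can be separated by a linear program of polynomial size [3]. For the smaller family of PHA cuts, one must choose a hyperplane for each pocket, and these choices interact.

**Theorem 9.** *Given $P$, a point $w\in P$, and a set $S$ that is the unit box in the integer variables, it is NP-hard to decide whether some $\alpha\in\mathcal A(\mathcal H_{\rm row})$ has $\alpha^\top w<1$. The problem is W[1]-hard when parameterized by the number of facets of $S$. Both statements remain true if tilting is forbidden.*

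*Proof.* We reduce from Multicolored Clique. The input is a graph whose vertex set $N$ is divided into $k\ge4$ classes, and the question is whether some clique has one vertex in each class. This problem is NP-hard, and it is W[1]-hard in $k$ [10].

Let $E$ be the set of pairs of classes. For $g\in E$, let $F_g$ be the set of edges joining the two classes, which we may assume is nonempty. Let $\tau$ be the least value of $|\bigcup_gT_g|$ over all choices of one edge $T_g\in F_g$ for each $g$. Then $\tau\ge k$, with equality exactly when the clique exists.

Use nonbasic variables $y_g$ for $g\in E$ and $s_v$ for $v\in N$, with unit vectors $e_g$ and $e_v$. The integer variables are $(1+y_g)/2$. Thus $S=\{|y_g|\le1\text{ for all }g\}$ has $k(k-1)$ facets, and $\psi=\max_gy_g$ on $\Delta$. The rows are
$$H_{g,T}:\quad 3y_g-\sum_{g'\ne g}y_{g'}-\sum_{v\in T}s_v\le2\qquad(g\in E,\ T\in F_g).$$
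Let $\hat w$ have entries $|N|$ in the $y$ variables and $1$ in the $s$ variables. We claim that, with or without tilting,
$$\min\{\alpha^\top\hat w:\alpha\in\mathcal A(\mathcal H_{\rm row})\}=\tfrac12\bigl(|N||E|+\tau\bigr). \tag{8}$$

For the upper bound, choose edges $T_g$ attaining $\tau$, and activate each $H_{g,T_g}$ untilted, with all rays permitted. This hyperplane cuts only ray $g$. It inserts the points $e_g+e_{g'}$ for $g'\ne g$, the points $e_g+e_v$ for $v\in T_g$, and the rays $e_v$ for $v\notin T_g$. The remaining initial elements are the rays $e_v$. Let $\alpha$ equal $1/2$ on $E\cup\bigcup_gT_g$ and $0$ elsewhere. It satisfies (1) and has the value in (8).

For the lower bound, let $\alpha\in\mathcal A(\mathcal H_{\rm row})$. The directions $e_v$ and $(e_g+e_{g'})/2$, for $g\ne g'$, belong to $U(H)$ for no row $H$. By Theorem 1, they lie outside $W(\alpha)$, which means that
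$$\alpha_v\ge0,\qquad\alpha_g+\alpha_{g'}\ge1. \tag{9}$$

Next, for each $g$ there is a $T_g\in F_g$ such that
$$\alpha_g+\alpha_v\ge1\quad\text{for both } v\in T_g. \tag{10}$$
If $\alpha_g\ge1$, any edge will do. Otherwise, $e_g$ lies in a pocket. Some row clears this pocket, and it must have the form $H_{g,T}$. If $\alpha_g+\alpha_v<1$ for some $v\in T$, the segment from $e_g$ to $(e_g+e_v)/2$ lies in the same pocket, because $\psi$ is linear on it. But $(e_g+e_v)/2\notin U(H_{g,T})$. So $T_g:=T$ satisfies (10).

Let $\eta:=\max_g\alpha_g-1/2$, which is nonnegative by (9). After a largest $\alpha_g$ is removed, the others have average at least $1/2$, again by (9). Hence $\sum_g\alpha_g\ge|E|/2+\eta$. By (9) and (10), $\sum_v\alpha_v\ge\tau(1/2-\eta)$. Since $\tau\le|N|$,
$$\alpha^\top\hat w\ge\tfrac12\bigl(|N||E|+\tau\bigr)+\eta(|N|-\tau)\ge\tfrac12\bigl(|N||E|+\tau\bigr),$$
which proves (8).

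Finally, set $w:=2\hat w/(|N||E|+k+1)$. As $|E|\ge6$, the left-hand side of every row is negative at $w$, so $w\in P$. By (8), some PHA cut removes $w$ if and only if $\tau=k$. ∎

### 5.3 Summary

A PHA cut uses one hyperplane per pocket, however long the run that produced it. For splits, this determines the cuts completely: two tilted activations suffice for each cut, and reaching $z_S$ can require aggregating rows before they are activated. For other maximal lattice-free sets, pockets can merge as a cut deepens, and then aggregation does not suffice either.

For general $S$, we have shown that clearing each pocket with one hyperplane is necessary, and we do not claim that it is sufficient. The appendix gives an exact test for untilted runs. Our results do not cover the higher-distance procedures suggested in [11].

## References

1. K. Andersen, G. Cornuéjols, and Y. Li. Split closure and intersection cuts. *Mathematical Programming* 102:457–493, 2005.
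2. E. Balas. Intersection cuts—a new type of cutting planes for integer programming. *Operations Research* 19:19–39, 1971.
3. E. Balas. Disjunctive programming. *Annals of Discrete Mathematics* 5:3–51, 1979.
4. E. Balas and A. M. Kazachkov. $\mathcal V$-polyhedral disjunctive cuts. arXiv:2207.13619.
5. E. Balas and T. Kis. On the relationship between standard intersection cuts, lift-and-project cuts, and generalized intersection cuts. *Mathematical Programming* 160:85–114, 2016.
6. E. Balas and F. Margot. Generalized intersection cuts and a new cut generating paradigm. *Mathematical Programming* 137:19–35, 2013.
7. E. Balas and M. Perregaard. A precise correspondence between lift-and-project cuts, simple disjunctive cuts, and mixed integer Gomory cuts for 0-1 programming. *Mathematical Programming* 94:221–245, 2003.
8. E. Balas and T. Serra. When lift-and-project cuts are different. arXiv:1809.05794.
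9. W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming* 47:155–174, 1990.
10. M. R. Fellows, D. Hermelin, F. Rosamond, and S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science* 410:53–61, 2009.
11. A. M. Kazachkov, S. Nadarajah, E. Balas, and F. Margot. Partial hyperplane activation for generalized intersection cuts. *Mathematical Programming Computation* 12:69–107, 2020. arXiv:1703.02221.
12. L. Lovász. Geometry of numbers and integer programming. In *Mathematical Programming: Recent Developments and Applications*, pages 177–201. Kluwer, 1989.

## A Ordering untilted activations

Finding a violated PHA cut is hard, but recognizing a given cut is easy when there is no tilting. Let $\mathcal H$ be finite. Call a run *plain* if it activates members of $\mathcal H$, possibly with repetition, always with $J=[n]$.

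Fix $\alpha$. Say that a list $\mathcal L$ of hyperplanes *repairs* $H$ if, for every $p_{ij}(H)\in W(\alpha)$, some $H'\in\mathcal L$ has both $e_i$ and $p_{ij}(H)$ in $U(H')$. Start with the empty list $\mathcal L$. As long as $\mathcal L$ repairs some $H\in\mathcal H\setminus\mathcal L$, place $H$ at the front of $\mathcal L$.

**Proposition 10.** *Some plain run yields $\alpha$ if and only if the plain run given by the final list $\mathcal L$ does. When $S$ is a rational polyhedron given by inequalities and all data are rational, this test takes polynomial time.*

*Proof.* By Algorithm 1, a plain run yields $\alpha$ exactly when every vertex in $W(\alpha)$ is cut and every activated hyperplane is repaired by those that follow it. The list $\mathcal L$ has the second property by construction.

Suppose that $H_1,\dots,H_k$ yields $\alpha$. If $H_{t+1},\dots,H_k$ belong to $\mathcal L$, then $\mathcal L$ repairs $H_t$, and so $H_t\in\mathcal L$. By backward induction, $\mathcal L$ contains all of $H_1,\dots,H_k$. It therefore cuts every vertex in $W(\alpha)$, and it yields $\alpha$.

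The test involves $O(|\mathcal H|n^2)$ directions $p_{ij}(H)$. For polyhedral $S$, each is found by a ratio test. ∎

The bound $\underline z$ of a plain run is either infinite or the cost of one of $O(|\mathcal H|n^2)$ known points. Applying Proposition 10 to $\alpha=0$, and to $\alpha=c/z$ for each positive candidate value $z$, therefore finds a plain run maximizing $\underline z$ in polynomial time for every rational polyhedral $S$.
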